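# Two-Stage Randomization with Bounded Memory: Lower Bounds and the Necessity of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Ma and Xin (2026) learn a scalar score from a pilot of size $n_0$ and balance it with a biased coin that carries one number from each patient to the next. Their variance exceeds the oracle value by an amount governed by the learning error. We determine how far this excess can be reduced by an arbitrary sequential rule that consults the pilot freely, does not use second stage outcomes, and carries $B$ bits.

For dominated models with bounded outcomes and a known covariate distribution, suppose that $B=o(n_0)$ and that $B$ and the trial size diverge. Up to vanishing terms, the minimax excess then lies between four times the minimax learning risks for pilots of sizes $n_0+o(n_0)$ and $n_0$. For standard Gaussian or independent symmetric binary covariates, $B$ bits remove the imbalance variance of at most $(2+o(1))B/\log_2B$ linear directions, and the constant 2 is sharp. This gives the exact asymptotic trade-off between pilot size, memory and precision in a high-dimensional Gaussian linear model. Our lower bounds on the excess hold for every second stage sample size.

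*Keywords:* Covariate-adaptive randomization; finite memory; learned balancing score; minimax lower bound; vector balancing.

## 1 Introduction

Covariate-adaptive randomization improves precision by letting each assignment depend on a summary of the earlier ones. Stratified blocks keep one counter per stratum. Minimization keeps one per covariate margin (Pocock and Simon 1975). The procedures of Ma et al. (2024) keep one running sum per covariate feature.

Zhang, Ma and Xin (2026) reduce this summary to a single number. Under equal allocation, the design affects the variance of the difference in means through the imbalance of one function $m$, which they call ACCEPO. They estimate $m$ from a pilot and apply Efron's (1971) coin to the estimate. The oracle variance is reached when the estimate is $L_2$-consistent. Otherwise an explicit excess remains, however long the trial runs.

It is natural to ask whether a better second stage could remove this excess. With no restriction it can, even without a pilot: for a fixed population, permuted blocks within slowly shrinking strata reach the oracle variance. That design, however, keeps an ever larger summary. We therefore ask how large the summary must be before it can replace learning. We measure its size in bits and leave the features, the update rule and the allocation probabilities arbitrary. The paper makes three contributions.

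1) For general covariates, we bound the variance that any $B$-bit design can remove from a bounded feature vector, and show by example that the order of the bound is sharp. For dominated models with bounded outcomes and a known covariate distribution, this gives a converse to the efficiency theorem of Zhang, Ma and Xin. If $B=o(n_0)$, the oracle variance is uniformly attainable only if $m$ can be learned from $n_0+o(n_0)$ pilot observations.

2) For a class of sub-Gaussian covariates that includes standard normal vectors and independent symmetric binary factors, we find the exact constant. Any design removes the variance of at most $(2+o(1))B/\log_2B$ linear directions. A rounded Efron coin attains this number when the dimension and the trial are large enough.

3) We solve two minimax problems. In a Gaussian linear model with $p$ covariates, $n_0=O(p)$ and a trial much larger than $p$, we obtain the exact limiting mean squared error. The scalar coin with a ridge score is optimal among all equal-allocation designs with $o(p\log p)$ bits, and the oracle variance first becomes attainable at $\frac12p\log_2p$ bits. For Hölder classes with exponent at most one, we obtain the large-trial minimax rate whenever $B\ge2\log_2n_0$.

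Three lines of earlier work are closest. L.-X. Zhang (2023, Theorem 2.3) shows that the excess vanishes exactly when $m$ is a linear combination of the balanced features. That result is qualitative and concerns a specific family of irreducible biased-coin procedures. Cytrynbaum (2026) proves design-agnostic lower bounds over smoothness classes. They are driven by the sample size and vanish as it grows in fixed dimension, so they do not limit a long second stage. Finally, memory lower bounds are known for balls-into-bins allocation (Alon, Gurel-Gurevich and Lubetzky 2010; Benjamini and Makarychev 2012) and for estimating sums of random signs in a stream (Braverman, Garg and Woodruff 2020). From this literature we take the union bound over memory states, and the idea that a logarithm arises by adding up over time lags what the memory knows about each input. A randomization procedure differs from a streaming estimator because it chooses the signs and can keep the sums bounded. We handle this feedback with an exact identity, Lemma A.2, which also yields the sharp constant.

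Section 2 fixes notation, and Section 3 defines the class of designs. Section 4 contains the main bounds, Section 5 applies them to two models, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

Units $(X,Y(0),Y(1))$ are i.i.d. with law $Q$, and $X\in\mathbb R^p$ has law $P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2(P)$ norm. Let $\nu_a=EY(a)$, $\tau=\nu_1-\nu_0$, $\mu_a(x)=E\{Y(a)\mid X=x\}$ and $m_a=\mu_a-\nu_a$. The balancing target and the oracle variance are

$$
m=\frac{m_1+m_0}{2},\qquad V^*=2\sum_{a=0}^1E\operatorname{Var}\{Y(a)\mid X\}+\|m_1-m_0\|^2 .
$$

The pilot consists of $n_0$ observations $(X,T,Y)$ under simple randomization with equal allocation. The second stage has $n$ new units, and $\hat\tau$ is their difference in means. Put

$$
Z_i=2T_i-1,\qquad \Delta_n(f)=\sum_{i=1}^nZ_if(X_i),\qquad \sigma_n^2(f)=\frac1nE|\Delta_n(f)|^2 .
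$$

The linear term of $\sqrt n(\hat\tau-\tau)$ is $\xi_n=2n^{-1/2}\sum_iZ_i(Y_i-\nu_{T_i})$, and the two coincide when the arms have equal sizes. The following is a finite-sample form of the decomposition in Ma et al. (2024).

**Proposition 2.1.** *Suppose that the outcomes are square-integrable and that the design does not use second stage outcomes. Suppose also that $(Z_i)$ and $(-Z_i)$ have the same law given the pilot and the covariates. Then $E\xi_n^2=V^*+4\sigma_n^2(m)$.*

Any design can be made symmetric by a random relabeling of the arms, which leaves $\sigma_n^2(m)$ unchanged. We therefore call $4\sigma_n^2(m)$ the *excess variance*. Under moment and nonvanishing conditions on the learned score $\hat m$, Theorem 4.4 of Zhang, Ma and Xin (2026) gives their design the asymptotic variance

$$
V^*+4\|m-d\hat m\|^2,\qquad d=\frac{\int m\operatorname{sgn}(\hat m)\,dP}{\int|\hat m|\,dP}. \tag{2.1}
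$$

We fix a biasing probability $\rho\in(1/2,1)$ and set $\kappa=2\rho-1$. Unless stated otherwise, the positive constants $c$ and $C$ depend at most on $\rho$.

## 3 Bounded-Memory Randomization Framework

Let $\mathcal D$ denote the pilot data together with an independent random seed.

**Definition.** A *$B$-bit design* has states $W_0,W_1,\ldots$ in a set of at most $2^B$ elements, with $W_0$ fixed. Given everything observed up to the arrival of unit $i$, the pair $(T_i,W_i)$ is drawn from a law that depends only on $(i,\mathcal D,W_{i-1},X_i)$.

The rule may depend on $n$ and $P$, use unlimited computation, and assign deterministically. The pilot, the current covariates and the clock are free. Only the record of earlier second stage units is counted.

Blocks of size two within $K$ strata use $K\log_23$ bits. A procedure that keeps $q$ running imbalances in fixed-precision arithmetic uses $O(q)$ bits, whatever its features and allocation function. Some limit on precision is needed, because one exact real number can encode the whole history.

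Our upper bounds use a rounded biased coin. Fix $\mathcal D$, a feature map $\phi$ into $\mathbb R^k$ with $E\phi\phi^\top=I_k$, a mesh $\delta\in(0,1]$, and a function $H(w,x)\in[-\kappa,\kappa]$ that is odd in $w$. The allocation runs as follows.

(a) Set $W_0=0$.

(b) Assign unit $i$ to treatment with probability $\{1-H(W_{i-1},X_i)\}/2$.

(c) Round the coordinates of $W_{i-1}+Z_i\phi(X_i)$ independently and without bias to adjacent multiples of $\delta$. Call the result $W_i'$.

(d) Set $W_i=W_i'$ if $|W_i'|\le k/\delta$, and $W_i=0$ otherwise.

We call the choice $H(w,x)=\kappa\operatorname{sgn}\langle w,\phi(x)\rangle$ the *rounded Efron coin*.

**Proposition 3.1.** *This design has at most $(9\sqrt k/\delta^2)^k$ states. If $E\{H(w,X)\langle w,\phi(X)\rangle\}\ge c_0|w|$ for all $w$, where $c_0>0$, and $E|\phi(X)|^4\le\Lambda k^2$, then*

$$
\frac{\sigma_n^2(\phi)}{k}\le C\Big\{(c_0^{-2}+\Lambda)\delta^2+\frac{k}{n\delta^2}\Big\}.
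$$

**Remark 3.1.** Apply the rounded Efron coin to $\phi=\hat m/\|\hat m\|$, where $\hat m\ne0$ has a finite fourth moment. Then $\Delta_n(m-d\hat m)$ is a martingale, as it is without rounding. By Proposition 3.1, the conditional excess variance approaches that in (2.1) as $n\to\infty$ and then $\delta\to0$. Thus a number of bits not depending on $n$ reproduces (2.1) to any prescribed accuracy.

## 4 Theoretical Properties

Section 4.1 places no condition on the covariate law. Section 4.2 obtains an exact constant for sub-Gaussian covariates. In Theorems 4.1 and 4.3, $\mathcal D$ is held fixed, so the features may depend on the pilot.

### 4.1 Properties for General Covariates

Let $\omega(x)=\{x/\log(e/x)\}^{1/2}$ for $0<x\le1$, and $\omega(x)=1$ for $x>1$. In particular, $\omega(x)\le\sqrt x$.

**Theorem 4.1.**

*(i) Let $\phi$ take values in a Euclidean space of any dimension, with $|\phi|\le1$ and $E\phi\phi^\top\preceq\lambda I$. For every $n$ and every $B$-bit design,*

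$$
\sigma_n^2(\phi)\ge E|\phi(X)|^2-C\,\omega\{(B+1)\lambda\}.
$$

*(ii) Let $G\ge1$ be an integer and $r\ge8$ a power of two. Put $\lambda=1/(Gr)$ and $B=G\log_2(4r+1)$. There are a covariate law, a map $\phi$ as in (i), and a $B$-bit design with*

$$
\limsup_{n\to\infty}\sigma_n^2(\phi)\le E|\phi(X)|^2-c\,\omega\{(B+1)\lambda\}.
$$

Simple randomization has $\sigma_n^2(\phi)=E|\phi(X)|^2$. Part (i) says that no design does appreciably better on a feature vector that is spread over many more than $B$ directions.

In Bayesian design, the features to balance are determined by the covariance of the unknown regression function (Kasy 2016; Kallus 2018). Applying Theorem 4.1 to the posterior covariance compares (2.1) with every $B$-bit design.

**Corollary 4.1.** *Place a prior on laws with a common $P$. Given $\mathcal D$, let $m$ have posterior mean $\bar m\neq0$ and a posterior covariance operator with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $v=\sum_j\lambda_j\in(0,\infty)$ and $R=v/\lambda_1$. Suppose that $\operatorname{Var}\{m(x)\mid\mathcal D\}\le\Lambda v$ for $P$-almost all $x$. Then every $B$-bit design satisfies, for every $n$,*

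$$
\frac1nE\{\Delta_n(m)^2\mid\mathcal D\}\ge v\Big\{1-C\sqrt{\Lambda(B+1)/R}\Big\}.
$$

*With $\hat m=\bar m$ and $\chi=\|\bar m\|/\int|\bar m|\,dP$, the term in (2.1) satisfies*

$$
E\{\|m-d\hat m\|^2\mid\mathcal D\}\le v\big(1+\chi/\sqrt R\big)^2 .
$$

When $\Lambda$ and $\chi$ are bounded, the excess in (2.1) is therefore optimal, including its constant, until the memory is comparable to the effective rank $R$ of the posterior.

We next remove the prior and the condition on its covariance. For a model $\mathcal Q$, define

$$
\mathcal E(n_0,n,B)=\inf_{B\text{-bit designs}}\ \sup_{Q\in\mathcal Q}\sigma_n^2(m),\qquad
\mathcal L(n_0)=\inf_{\hat m}\ \sup_{Q\in\mathcal Q}E\|\hat m-m\|^2 .
$$

Both expectations include the pilot. Thus $4\mathcal E$ is the minimax excess variance and $\mathcal L$ is the minimax learning risk.

**Assumption 1.** The laws in $\mathcal Q$ share the covariate law $P$, their outcomes lie in $[0,1]$, and the laws of a pilot observation are dominated by one $\sigma$-finite measure.

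**Theorem 4.2.** *Under Assumption 1, for all $n_0\ge0$, $n,n_1\ge1$ and $B\ge0$:*

*(i)* $\ \mathcal E(n_0,n,B)\ge\mathcal L(n_0+n_1)-C\{(B+1)/n_1\}^{1/3}$;

*(ii)* $\ \mathcal E(n_0,n,B)^{1/2}\le\mathcal L(n_0)^{1/2}+C(2^{-B/4}+n^{-1/8})$.

The constants do not depend on the model, which may therefore change with the sample sizes. If $n,B\to\infty$ and $B=o(n_0)$, the choice $n_1=\lceil\sqrt{Bn_0}\rceil=o(n_0)$ gives

$$
\mathcal L(n_0+n_1)-o(1)\le\mathcal E(n_0,n,B)\le\mathcal L(n_0)+o(1).
$$

In this range, reaching the oracle variance by design is as hard as learning $m$ from the pilot, up to $o(n_0)$ pilot observations.

**Remark 4.1.** Part (ii) uses a scalar coin whose bias is proportional to the score rather than to its sign. Allocation probabilities that are linear, or asymptotically linear, in the features are used to avoid variance inflation by Fang and Ma (2026) and L.-X. Zhang (2026). Part (i) is the main contribution of the theorem.

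### 4.2 Properties for Sub-Gaussian Covariates

**Assumption 2.** $EXX^\top=I_p$ and $E\exp\langle a,X\rangle\le\exp(|a|^2/2)$ for all $a\in\mathbb R^p$.

This holds for standard normal vectors and for independent symmetric binary factors coded as $\pm1$. Let

$$
\Sigma=\frac1nE\{\Delta_n(X)\Delta_n(X)^\top\},
$$

which equals $I_p$ under simple randomization. The trace of the positive part $(I-\Sigma)_+$ counts the directions whose variance has been removed, with fractional credit for partial reductions. It imposes no penalty for inflation in other directions.

**Theorem 4.3.** *Suppose that Assumption 2 holds.*

*(i) For every $n$, every $p$ and every $B$-bit design,*

$$
\operatorname{tr}(I-\Sigma)_+\le k_B:=\min_{L\in\mathbb N,\,L\ge5}\frac{2(B+L)}{\log_2(L/4)} .
$$

*As $B\to\infty$, $k_B\le(2+o(1))B/\log_2B$.*

*(ii) Let $B\ge2$ and $1\le k\le\min(p,2B/\log_2B)$. Let $\phi(X)$ consist of the coordinates of $X$ along any $k$ orthonormal vectors. Some $B$-bit design satisfies*

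$$
\sigma_n^2(\phi)\le Ck\{k/\min(B,n)\}^{1/2}.
$$

*If $81k\le B$ and $k\le n$, the rounded Efron coin on $\phi$ is such a design.*

*Consequently, if $B\to\infty$ and $n\ge B$, the supremum of $\operatorname{tr}(I-\Sigma)_+$ over $B$-bit designs is $(1+o(1))\min(p,2B/\log_2B)$.*

**Remark 4.2.** Taking $L=p$ in (i) shows that $\operatorname{tr}\Sigma=o(p)$ requires $(\frac12-o(1))p\log_2p$ bits. Balancing $p$ independent binary margins is thus more expensive, by a logarithmic factor, than balancing $p$ strata. Nonlinear summaries and time-varying rules cannot reduce the leading cost, and a partial reduction costs its proportional share.

## 5 Minimax Examples

### 5.1 High-Dimensional Linear Models

Let $\mathcal Q$ consist of the laws

$$
Y(a)=\nu_a+\langle\beta,X\rangle+\varepsilon(a),\qquad X\sim N(0,I_p),\qquad|\beta|\le r. \tag{5.1}
$$

The errors are $N(0,\sigma^2)$ and independent of $X$, and $r,\sigma>0$ are fixed and known. Here $V^*=4\sigma^2$.

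If $n_0/p\to\alpha\in[0,\infty)$, the empirical spectral law of $p^{-1}\sum_{j\le n_0}X_jX_j^\top$ converges weakly, in probability, to

$$
(1-\alpha)_+\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,\mathbf 1\{x_-<x<x_+\}\,dx,\qquad x_\pm=(1\pm\sqrt\alpha)^2
$$

(Marchenko and Pastur 1967). Let $q_\alpha$ be the quantile function of this limit.

**Theorem 5.1.** *In model (5.1), suppose that $p,B\to\infty$, $n/p\to\infty$, $n_0/p\to\alpha\in[0,\infty)$ and $2B/(p\log_2p)\to\theta\in[0,1]$. Then*

$$
\mathcal E(n_0,n,B)\longrightarrow F(\alpha,\theta):=\int_\theta^1\frac{du}{r^{-2}+\sigma^{-2}q_\alpha(u)} .
$$

*Moreover, every sequence of $B$-bit designs whose treated fraction tends to $1/2$ in probability, uniformly over $\mathcal Q$, satisfies*

$$
\liminf\ \sup_{\mathcal Q}\ nE(\hat\tau-\tau)^2\ge V^*+4F(\alpha,\theta),
$$

*and a rounded Efron coin attains this limit. Here the error is counted as zero if an arm is empty.*

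The optimal design balances the ridge score together with the $\theta p+o(p)$ directions about which the pilot is least informative. When $\theta=0$, the ridge score alone suffices. The scalar coin of Zhang, Ma and Xin, rounded as in Section 3, is then asymptotically minimax.

For $\theta<1$ the excess is positive however large $n$ is. As $\sigma\to0$, $F(\alpha,\theta)\to r^2(1-\alpha-\theta)_+$. In that limit, one pilot patient is worth $\frac12\log_2p$ bits.

### 5.2 Hölder Classes

Let $P$ be uniform on $[0,1]^p$, with $p$ fixed. Let $\mathcal Q$ contain all laws with binary outcomes such that $|\mu_a(x)-\mu_a(y)|\le|x-y|^s$ for $a=0,1$, where $0<s\le1$.

**Theorem 5.2.** *There are constants $c,C$, depending only on $p$, $s$ and $\rho$, such that for all $n_0\ge2$, $n\ge1$ and $B\ge0$,*

$$
\mathcal E(n_0,n,B)\ge c\,\big(n_0^{p/(2s+p)}+B\big)^{-2s/p}.
$$

*If $B\ge2\log_2n_0$, then*

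$$
\limsup_{n\to\infty}\mathcal E(n_0,n,B)\le C\,\big(n_0^{p/(2s+p)}+B\big)^{-2s/p}.
$$

The rate is therefore constant as the memory grows from order $\log n_0$ to order $n_0^{p/(2s+p)}$. A single learned score is rate-optimal throughout that range. Beyond it, stratification is rate-optimal and needs no pilot.

## 6 Conclusion

The learning error in the variance of the scalar two-stage design cannot be avoided by a more elaborate allocation rule with modest memory. In the models studied here, a substantial improvement requires memory that grows with the number of directions left uncertain by the pilot. For Gaussian linear models the trade-off is exact to first order, although our remainder terms decay only logarithmically.

Three questions remain. The first is the effect of second stage outcomes, which our designs do not use; in particular, our bounds do not cover the multi-stage updating of Zhang, Ma and Xin. The second is the corresponding theory for unequal allocation and several arms. The third is the optimal constant in Theorem 5.2 and its extension to higher smoothness.

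---

# Supplementary Material

Let $\mathcal F_i$ be generated by $\mathcal D$ and $(X_j,T_j,W_j)_{j\le i}$, and write $E_i=E(\cdot\mid\mathcal F_i)$. With $\mathcal D$ fixed, all variables after time $i$ are conditionally independent of $\mathcal F_i$ given $W_i$. We refer to this as the Markov property.

## A Auxiliary Lemmas with Proofs

In Lemmas A.1 and A.2, $\mathcal D$ is fixed.

### A.1 Lemma A.1

This lemma bounds how much of a recent imbalance the state can retain. Put $b=B+1$, suppose that $b\lambda\le1$, and define

$$
\ell=1+\tfrac12\log\frac1{b\lambda},\qquad a=\sqrt{b/\ell},\qquad L=\lfloor a/\sqrt\lambda\rfloor .
$$

Since $x\{1+\frac12\log(1/x)\}\le1$ on $(0,1]$, we have $a^2/\lambda=b^2/(\ell b\lambda)\ge1$. Hence

$$
\frac a{2\sqrt\lambda}\le L\le\frac a{\sqrt\lambda},\qquad a\sqrt\lambda\le\sqrt2\,\omega(b\lambda). \tag{A.1}
$$

**Lemma A.1.** *Let $\phi$ be as in Theorem 4.1(i). For every $B$-bit design and every $j\le L$,*

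$$
E\big|E\{\Delta_j(\phi)\mid W_j\}\big|^2\le Ca^2 .
$$

*Proof.* Write $\phi_i=\phi(X_i)$, and let $\Pi_i$ be the orthogonal projection onto the span of $\phi_1,\ldots,\phi_{i-1}$. It is $\mathcal F_{i-1}$-measurable. Split $\Delta_j(\phi)=S'+S''$, where

$$
S'=\sum_{i\le j}Z_i\Pi_i\phi_i,\qquad S''=\sum_{i\le j}Z_i(I-\Pi_i)\phi_i .
$$

*Step 1: The part in the earlier span.* For every unit vector $v$, $E|\langle v,\phi(X)\rangle|\le\sqrt\lambda$. Therefore

$$
|E_{i-1}Z_i\phi_i|\le\sqrt\lambda. \tag{A.2}
$$

Also $E_{i-1}|\Pi_i\phi_i|^2\le L\lambda$, because $\Pi_i$ has rank at most $L$. Separating $S'$ into its predictable and martingale parts gives

$$
(E|S'|^2)^{1/2}\le L\sqrt\lambda+(L^2\lambda)^{1/2}\le2a .
$$

*Step 2: An exponential bound for the orthogonal part.* Fix a unit vector $v$ and put $y_i=Z_i\langle v,(I-\Pi_i)\phi_i\rangle$. Then $E_{i-1}y_i^2\le\lambda$. The vectors $(I-\Pi_i)\phi_i$ are mutually orthogonal and have norm at most one, so Bessel's inequality gives $\sum_iy_i^2\le1$. With $y_i'=y_i\mathbf 1\{|y_i|\le1/a\}$, it follows that $\sum_i|y_i-y_i'|\le a$.

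Let $t=a\ell=b/a$. Then $|ty_i'|\le\ell$. Since $e^x\le1+x+x^2e^\ell/\ell^2$ for $|x|\le\ell$,

$$
E_{i-1}e^{ty_i'}\le\exp\big(t\sqrt\lambda+a^2\lambda e^\ell\big).
$$

By (A.1) and $e^\ell=e/\sqrt{b\lambda}$, we have $Lt\sqrt\lambda\le b$ and $La^2\lambda e^\ell\le eb/\ell^{3/2}\le eb$. The truncated terms contribute at most $ta=b$ to the exponent. Hence

$$
E\exp(t\langle v,S''\rangle)\le e^{5b}.
$$

*Step 3: A union bound over states.* For each state $w$, choose a unit vector $v_w$ in the direction of $E(S''\mid W_j=w)$. Then

$$
N:=|E(S''\mid W_j)|=E(\langle v_{W_j},S''\rangle\mid W_j).
$$

Jensen's inequality gives

$$
Ee^{tN}\le\sum_wE\exp(t\langle v_w,S''\rangle)\le e^{6b}.
$$

Since $t=b/a$ and $b\ge1$, a second application gives $Ee^{N/a}\le e^6$. Thus $EN^2\le2e^6a^2$, and Step 1 completes the proof. $\square$

### A.2 Lemma A.2

Let $\phi$ be square-integrable and put $U_i=Z_i\phi(X_i)$. Define

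$$
u_i=E\{\Delta_i(\phi)\mid W_i\},\qquad e_i=u_{i-1}+U_i-u_i,\qquad\gamma_i=E|\phi(X)|^2-E|e_i|^2,
$$

with $u_0=0$. Thus $u_i$ is the remembered imbalance and $e_i$ is the part forgotten at time $i$.

**Lemma A.2.** *Every $B$-bit design satisfies*

$$
\frac1n\sum_{i=1}^n\gamma_i\ge E|\phi(X)|^2-\sigma_n^2(\phi), \tag{A.3}
$$

*and, for $1\le i\le t$,*

$$
2E\langle u_t-u_{i-1},U_i\rangle=E|u_t-u_{i-1}|^2-E|u_t-u_i|^2+\gamma_i. \tag{A.4}
$$

*Proof.* The Markov property gives $E\{\Delta_{i-1}(\phi)\mid W_{i-1},W_i\}=u_{i-1}$. Hence $u_i=E(u_{i-1}+U_i\mid W_i)$, that is, $E(e_i\mid W_i)=0$.

The vector $e_i$ is $\mathcal F_i$-measurable. By the Markov property, it is therefore orthogonal to every square-integrable function of $W_i$ and later variables. This includes $e_j$ for $j>i$ and $u_t$ for $t\ge i$.

The decomposition $\Delta_n(\phi)=u_n+\sum_{i\le n}e_i$ is thus orthogonal, which proves (A.3). For (A.4), take second moments in

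$$
(u_t-u_{i-1})-U_i=(u_t-u_i)-e_i .
$$

The two terms on the right are orthogonal, and $E|U_i|^2=E|\phi(X)|^2$. $\square$

### A.3 Lemma A.3

**Lemma A.3.** *Place a prior on laws with a common $P$. Suppose that the posterior covariance operator of $m$ is $\sum_j\lambda_jf_j\otimes f_j$, with $(f_j)$ orthonormal in $L_2(P)$. Then every $B$-bit design satisfies*

$$
E\{\Delta_n(m)^2\mid\mathcal D\}\ge\sum_j\lambda_jE\{\Delta_n(f_j)^2\mid\mathcal D\}.
$$

*Proof.* Given $\mathcal D$, the second stage covariates and assignments are independent of $m$. The map $f\mapsto E\{\Delta_n(f)^2\mid\mathcal D\}$ is a bounded nonnegative quadratic form on $L_2(P)$. Its posterior average equals its value at the posterior mean plus the displayed sum. $\square$

## B Proofs for Sections 2 and 3

### B.1 Proof of Proposition 2.1

Since $Z_im_{T_i}=Z_im+(m_1-m_0)/2$,

$$
\xi_n=\frac2{\sqrt n}\sum_iZ_i\{Y_i-\mu_{T_i}(X_i)\}+\frac1{\sqrt n}\sum_i(m_1-m_0)(X_i)+\frac{2\Delta_n(m)}{\sqrt n}.
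$$

Given the covariates and assignments, the summands of the first term are independent and centered. That term is therefore uncorrelated with the others. By symmetry, its second moment is $2\sum_aE\operatorname{Var}\{Y(a)\mid X\}$. The second term has second moment $\|m_1-m_0\|^2$. It is uncorrelated with the third, because reversing all assignments changes only the sign of the third. $\square$

### B.2 Proof of Proposition 3.1

*Step 1: Counting states.* The cubes of side $\delta$ centered at the states have disjoint interiors and lie in the ball of radius $2k/\delta$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes and using $2\sqrt{2\pi e}<9$ gives the count.

*Step 2: Decomposition.* Let $r_i$ be the rounding error and let $d_i=W_i'-W_i$ be the vector discarded in step (d). Then

$$
\Delta_n(\phi)=W_n-\sum_ir_i+\sum_id_i .
$$

We have $|W_n|^2\le k^2/\delta^2$. The $r_i$ are martingale differences, so $E|\sum_ir_i|^2\le nk\delta^2$.

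If $d_i\ne0$, then $W_i=0$. Since $H$ is odd, the process started from zero is symmetric under a change of sign. Hence $E\langle d_i,d_j\rangle=0$ for $j>i$, and $E|\sum_id_i|^2=\sum_iE|d_i|^2$.

*Step 3: The discarded vectors.* Condition on $W_{i-1}=w$ and put $\zeta=W_i'-w$. Since $\Lambda\ge1$,

$$
E\langle w,\zeta\rangle\le-c_0|w|,\qquad E\langle w,\zeta\rangle^2\le2|w|^2,\qquad E|\zeta|^2\le2k,\qquad E|\zeta|^4\le16\Lambda k^2 .
$$

Expanding $(|w|^2+2\langle w,\zeta\rangle+|\zeta|^2)^2$ gives

$$
E|W_i'|^4-|w|^4\le-4c_0|w|^3+20k|w|^2+32\Lambda k^2\le C(c_0^{-2}+\Lambda)k^3 .
$$

Because $|W_i'|^4=|W_i|^4+|d_i|^4$, summing over $i$ yields $\sum_iE|d_i|^4\le Cn(c_0^{-2}+\Lambda)k^3$. Finally, $|d_i|^2\le(\delta/k)^2|d_i|^4$. Thus $\sum_iE|d_i|^2\le Cnk(c_0^{-2}+\Lambda)\delta^2$, and Step 2 gives the result. $\square$

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Part (i) is trivial if $b\lambda>1$. Otherwise use the notation of Section A.1.

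*Step 1: One block.* Start the design at any time from any fixed state, and renumber time from that point. The result is again a $B$-bit design. Write $S_j$ for its imbalance of $\phi$ after $j\le L$ units, and put $v=E|\phi(X)|^2$.

The vector $E_{i-1}Z_i\phi_i$ is a function of $W_{i-1}$. By (A.2) and Lemma A.1,

$$
E|S_j|^2=jv+2\sum_{i\le j}E\big\langle E(S_{i-1}\mid W_{i-1}),E_{i-1}Z_i\phi_i\big\rangle\ge j(v-Ca\sqrt\lambda).
$$

By (A.1), $a^2\le2La\sqrt\lambda$. By (A.1) and (A.2), $|ES_j|^2\le j^2\lambda\le ja\sqrt\lambda$. Applying Lemma A.1 once more, we obtain

$$
E|S_L-E(S_L\mid W_L)|^2\ge L(v-Ca\sqrt\lambda),\qquad E|S_j-ES_j|^2\ge j(v-Ca\sqrt\lambda). \tag{C.1}
$$

*Step 2: Adding the blocks.* Cut the trial at the multiples of $L$ smaller than $n$, and condition on the states at these times. By the Markov property, the block sums are conditionally independent. The conditional law of each depends only on the conditioning states at its ends.

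Hence $E|\Delta_n(\phi)|^2$ is at least the sum of the expected conditional variances of the blocks. Apply the second bound in (C.1) to the last block and the first bound to all others. This gives $\sigma_n^2(\phi)\ge v-Ca\sqrt\lambda$, and (A.1) proves (i).

*Step 3: Sharpness.* In $\mathbb R^r$, take the standard basis together with the normalized columns of a Hadamard matrix. A uniform draw from these $2r$ unit vectors has second moment matrix $I/r$. Two independent draws $\phi,\phi'$ come from different bases with probability $1/2$, so

$$
E|\langle\phi,\phi'\rangle|\ge\frac1{2\sqrt r}.
$$

Let $\phi(X)$ be uniform on $G$ mutually orthogonal copies of this configuration, which we call groups. Then $E\phi\phi^\top=I/(Gr)$.

Pair consecutive arrivals within each group. Give the first member a fair sign $Z$ and store $(Z,\phi)$. Give the second the sign $-Z\operatorname{sgn}\langle\phi,\phi'\rangle$, breaking ties fairly, and clear the record. Each group needs $4r+1$ states.

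Given the group labels, the pair sums and the unpaired terms are independent and centered. There are at least $(n-G)/2$ pairs, each with second moment at most $2-r^{-1/2}$. Hence $\limsup_n\sigma_n^2(\phi)\le1-1/(2\sqrt r)$. On the other hand, $(B+1)\lambda\le\log_2(8r+2)/r\le1$, so $\omega\{(B+1)\lambda\}\le C/\sqrt r$. This proves (ii). $\square$

### C.2 Proof of Corollary 4.1

We have $\sum_j\lambda_jf_j(x)^2=\operatorname{Var}\{m(x)\mid\mathcal D\}\le\Lambda v$. Apply Theorem 4.1(i) to

$$
\phi=(\Lambda v)^{-1/2}\big(\sqrt{\lambda_j}f_j\big)_{j\le J},\qquad\lambda=\frac1{\Lambda R}.
$$

Use Lemma A.3 and let $J\to\infty$ to obtain the lower bound.

For the upper bound, write $m-d\bar m=(m-\bar m)-(d-1)\bar m$, where

$$
d-1=\frac{\int(m-\bar m)\operatorname{sgn}(\bar m)\,dP}{\int|\bar m|\,dP}.
$$

The numerator has posterior second moment at most $\lambda_1$. Minkowski's inequality therefore bounds the posterior root mean square of $\|m-d\bar m\|$ by $\sqrt v+\chi\sqrt{\lambda_1}$. $\square$

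### C.3 Proof of Theorem 4.2

Under Assumption 1, $|m|\le1$ and $\int m\,dP=0$. Put $b=B+1$.

*Step 1: A good design forces a small posterior tail.* Fix a finitely supported prior on $\mathcal Q$ and use the notation of Lemma A.3. Then $\sum_j\lambda_jf_j^2\le1$, so $\sum_j\lambda_j\le1$. With the eigenvalues in decreasing order, $\lambda_{k+1}\le1/k$.

Apply Theorem 4.1(i) to $\phi=(\sqrt{\lambda_j}f_j)_{j>k}$. Lemma A.3 and averaging over $\mathcal D$ give

$$
E\sum_{j>k}\lambda_j\le\mathcal E(n_0,n,B)+C\sqrt{b/k}. \tag{C.2}
$$

*Step 2: Learning the leading directions.* Each $f_j$ with $\lambda_j>0$ has $P$-mean zero. For a pilot observation, $E(Y\mid X)=m(X)+(\nu_0+\nu_1)/2$. The average $\hat c_j$ of $Yf_j(X)$ over $n_1$ further pilot observations is therefore unbiased for $\int mf_j\,dP$, with variance at most $1/n_1$.

Start from the posterior mean given $\mathcal D$, and replace its coefficient on $f_j$ by $\hat c_j$ for each $j\le k$ with $\lambda_j>0$. Given $\mathcal D$, this estimator has risk at most $\sum_{j>k}\lambda_j+k/n_1$. The posterior mean based on all $n_0+n_1$ observations does at least as well. Taking $k=\lceil b^{1/3}n_1^{2/3}\rceil$ in (C.2) bounds its Bayes risk by

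$$
\mathcal E(n_0,n,B)+C(b/n_1)^{1/3}.
$$

*Step 3: Removing the prior.* We use the following form of the minimax theorem of Fan (1953). Suppose that a real function is convex and lower semicontinuous in its first argument on a compact convex set, and concave in its second argument on a convex set. Then the minimum over the first argument and the supremum over the second can be interchanged.

Let $\mu$ be a probability measure dominating the laws of the enlarged pilot. The $[-1,1]$-valued estimators form a weakly compact convex subset of $L_2(\mu\otimes P)$. On this set each risk is convex, and it is norm-continuous by dominated convergence. It is therefore weakly lower semicontinuous. The Bayes risk of a fixed estimator is linear in the prior. Hence $\mathcal L(n_0+n_1)$ is the supremum of the minimal Bayes risks over finitely supported priors, and (i) follows.

*Step 4: The upper bound.* Put $\delta=\max(3\cdot2^{-B/2},n^{-1/4})$. If $\delta>1$, simple randomization gives $\mathcal E\le1$, which suffices. Otherwise take any estimator with $|\hat m|\le1$ and condition on the pilot.

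If $\|\hat m\|\le\sqrt\delta$, use simple randomization. Then $\sigma_n(m)=\|m\|\le\|m-\hat m\|+\sqrt\delta$.

If $\|\hat m\|>\sqrt\delta$, use the design of Section 3 with

$$
\phi=\hat m/\|\hat m\|,\qquad H(w,x)=\kappa\operatorname{sgn}(w)\,\hat m(x).
$$

It has at most $9/\delta^2\le2^B$ states. Proposition 3.1 applies with $c_0=\kappa\|\hat m\|$ and $\Lambda=\|\hat m\|^{-2}$, and gives $\sigma_n(\phi)\le C\sqrt\delta$.

Write $m=c_1\phi+h$, where $h$ is orthogonal to $\phi$. Then $|c_1|\le1$ and $\|h\|\le\|m-\hat m\|$. Also $E_{i-1}Z_ih(X_i)=0$, so $\sigma_n(h)=\|h\|$.

In both cases $\sigma_n(m)\le\|m-\hat m\|+C\sqrt\delta$. Minkowski's inequality over the pilot proves (ii). $\square$

### C.4 Proof of Theorem 4.3

*Step 1: Reduction.* Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue below one, and take $\phi(x)=\Pi x$ in Lemma A.2. By (A.3),

$$
\bar\gamma:=\frac1n\sum_{i=1}^n\gamma_i\ge\operatorname{tr}(I-\Sigma)_+ .
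$$

The final state affects no assignment, so we may set $W_n=W_0$. Extend the design to all times by repeating it on fresh units. The successive runs are independent copies, and earlier runs change $u_i$ only by a deterministic vector. Hence $(\gamma_i)$ has period $n$.

*Step 2: Weights.* Set $c_1=1/2$ and $c_{j+1}=c_j-c_j^2$. Then $1/c_{j+1}\ge1/c_j+1$, so $c_{L+1}\le1/(L+2)$. Also $\sum_jc_j^2\le1/2$ by telescoping. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$,

$$
\sum_{j=1}^Lc_j\ge\log\frac{c_1}{c_{L+1}}-\frac12\ge\log\frac L4. \tag{C.3}
$$

*Step 3: An upper bound from the number of states.* Fix $t\ge L$, and let $u_t(w)$ be the value of $u_t$ on $\{W_t=w\}$. For each possible state $w$, define

$$
M(w)=\sum_{j=1}^L\Big\{c_j\big\langle u_t(w)-u_{t-j},U_{t-j+1}\big\rangle-\frac{c_j^2}2\big|u_t(w)-u_{t-j}\big|^2\Big\}.
$$

Whatever sign the design chooses, Assumption 2 gives, for every $\mathcal F_{i-1}$-measurable vector $a$,

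$$
E_{i-1}e^{\langle a,U_i\rangle}\le E_{i-1}\big(e^{\langle a,\Pi X_i\rangle}+e^{-\langle a,\Pi X_i\rangle}\big)\le2e^{|a|^2/2}.
$$

For fixed $w$, the vector $u_t(w)-u_{t-j}$ is $\mathcal F_{t-j}$-measurable. Successive conditioning therefore gives $Ee^{M(w)}\le2^L$. By Jensen's inequality,

$$
EM(W_t)\le\log\sum_wEe^{M(w)}\le(B+L)\log2. \tag{C.4}
$$

*Step 4: Evaluating the same expectation.* Put $A_j=E|u_t-u_{t-j}|^2$, so that $A_0=0$. By (A.4) and $c_j-c_j^2=c_{j+1}$,

$$
\begin{aligned}
2EM(W_t)&=\sum_{j=1}^L\big\{c_j(A_j-A_{j-1}+\gamma_{t-j+1})-c_j^2A_j\big\}\\
&=\sum_{j=1}^Lc_j\gamma_{t-j+1}+\sum_{j=1}^L(c_{j+1}A_j-c_jA_{j-1})\\
&=\sum_{j=1}^Lc_j\gamma_{t-j+1}+c_{L+1}A_L .
\end{aligned}
$$

Drop the last term, which is nonnegative, and average over $n$ consecutive values of $t$. Periodicity and (C.4) give

$$
\bar\gamma\sum_{j=1}^Lc_j\le2(B+L)\log2 .
$$

With (C.3), this proves the bound in (i). The asymptotic form follows by taking $L=\lceil B/\log B\rceil$.

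*Step 5: Attainment.* Put $\delta^4=\max(81k/B,\,k/n)$. If $\delta>1$, simple randomization satisfies the bound in (ii). Otherwise use the rounded Efron coin. Its number of states is at most

$$
(81k/\delta^4)^{k/2}\le B^{k/2}\le2^B .
$$

For every unit vector $v$, Assumption 2 gives $E\langle v,X\rangle^2=1$ and $E\langle v,X\rangle^4\le C$. Hölder's inequality then gives $E|\langle v,X\rangle|\ge c$. Also $E|\phi|^4\le k\sum_jE\phi_j^4\le Ck^2$. Proposition 3.1 thus applies with constant $c_0$ and $\Lambda$, and yields $\sigma_n^2(\phi)\le Ck\delta^2$. This proves (ii).

For the last assertion, take $k=\min(p,\lfloor2B/\log_2B\rfloor)$ and use $\operatorname{tr}(I-\Sigma)_+\ge k-\sigma_n^2(\phi)$. $\square$

## D Proofs for Section 5

### D.1 Proof of Theorem 5.1

The Gaussian prior and the rotation argument are standard in minimax ridge regression (Dicker 2016). For a radius $r_1>0$, define

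$$
\Gamma=\Big(\frac p{r_1^2}I+\frac1{\sigma^2}\sum_jX_jX_j^\top\Big)^{-1},
$$

where the sum is over the pilot. Order its eigenvalues decreasingly. If $k/p\to\theta$, the Marchenko–Pastur theorem and bounded convergence give

$$
E\sum_{j>k}\lambda_j(\Gamma)\longrightarrow\int_\theta^1\frac{du}{r_1^{-2}+\sigma^{-2}q_\alpha(u)}. \tag{D.1}
$$

The hypotheses imply $2B/(p\log_2B)\to\theta$. For $\theta>0$ this holds because $\log B/\log p\to1$. For $\theta=0$ it follows from the eventual monotonicity of $B/\log B$.

*Step 1: Lower bound.* Take $\nu_0=\nu_1=0$ and the prior $\beta\sim N(0,r_1^2I/p)$, with $r_1<r$. The posterior covariance is $\Gamma$.

Given $\mathcal D$, the matrix $\Sigma$ does not depend on $\beta$, and the conditional value of $\sigma_n^2(m)$ is $\beta^\top\Sigma\beta$. Put $A=(I-\Sigma)_+$. Then $0\preceq A\preceq I$ and $\Sigma\succeq I-A$, and Theorem 4.3 gives $\operatorname{tr}A\le k_B$. Therefore

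$$
\sup_{\mathcal Q}\sigma_n^2(m)\ge E\big[\beta^\top(I-A)\beta\,\mathbf 1\{|\beta|\le r\}\big]\ge E\operatorname{tr}\{\Gamma(I-A)\}-E\big[|\beta|^2\mathbf 1\{|\beta|>r\}\big].
$$

The last expectation tends to zero. In an eigenbasis of $\Gamma$, the diagonal entries of $A$ lie in $[0,1]$ and sum to at most $k_B$. Hence

$$
\operatorname{tr}\{\Gamma(I-A)\}\ge\sum_{j>\lceil k_B\rceil}\lambda_j(\Gamma).
$$

Since $\limsup k_B/p\le\theta$, applying (D.1) and letting $r_1\uparrow r$ gives $\liminf\mathcal E\ge F(\alpha,\theta)$. This step uses no condition on $n$.

*Step 2: The subspace to balance.* Apply to the pilot $(n_0-2)_+$ orthonormal contrasts that are orthogonal to both arm indicators. This produces i.i.d. observations from (5.1) without intercepts. Form $\Gamma$ from these observations with $r_1=r$, and let $\hat\beta=\sigma^{-2}\Gamma\sum_jX_jY_j$.

Take $k=\min(p,\lfloor2B/\log_2B\rfloor)$, or $k=1$ if $\theta=0$. Choose an ordered eigenbasis of $\Gamma$, resolving multiplicities uniformly at random. Let $\Pi$ project onto the orthogonal complement of its first $k-1$ vectors. Let $\mathcal S$ be a $k$-dimensional space containing those vectors and $\hat\beta$. Then

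$$
\operatorname{dist}(\beta,\mathcal S)\le|\Pi(\beta-\hat\beta)|,\qquad
\beta-\hat\beta=\frac p{r^2}\Gamma\beta-\frac1{\sigma^2}\Gamma\sum_jX_j\varepsilon_j .
$$

By rotational invariance, $E(\Pi\Gamma^2)$ is a multiple of $I$. Thus, for $|\beta|\le r$,

$$
E|\Pi(\beta-\hat\beta)|^2=\frac{p|\beta|^2}{r^4}E\operatorname{tr}(\Pi\Gamma^2)+E\operatorname{tr}\Big\{\Pi\Big(\Gamma-\frac p{r^2}\Gamma^2\Big)\Big\}\le E\operatorname{tr}(\Pi\Gamma).
$$

By (D.1), the right side tends to $F(\alpha,\theta)$.

*Step 3: Upper bound.* Use the seed to draw a uniformly random orthonormal basis of $\mathcal S$. Run the design of Theorem 4.3(ii) on the coordinates $\phi(X)$ in this basis. Since $k/\min(B,n)\to0$, it is eventually the rounded Efron coin.

The components of the covariates orthogonal to $\mathcal S$ are centered and independent of the assignments and of the $\phi(X_i)$. They contribute exactly $E\operatorname{dist}^2(\beta,\mathcal S)$ to $\sigma_n^2(m)$.

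The law of $\Delta_n(\phi)$ does not depend on the basis, and the coordinate vector of the projection of $\beta$ onto $\mathcal S$ has a uniformly random direction. The components in $\mathcal S$ therefore contribute at most $r^2\sigma_n^2(\phi)/k=o(1)$. Hence $\limsup\mathcal E\le F(\alpha,\theta)$.

*Step 4: The difference in means.* Put $R_i=Y_i-\nu_{T_i}$ and $\bar Z=n^{-1}\sum_iZ_i$. The observed errors are i.i.d. and independent of the covariates and assignments. Thus the $R_i$ are i.i.d. $N(0,|\beta|^2+\sigma^2)$, and $E\xi_n^2=V^*+4\sigma_n^2(m)$ for every design. Direct calculation gives

$$
(1-\bar Z^2)\sqrt n(\hat\tau-\tau)=\xi_n-\frac{2\bar Z}{\sqrt n}\sum_iR_i, \tag{D.2}
$$

where both sides are zero if an arm is empty. By Cauchy–Schwarz, the last term has second moment $O\{(E\bar Z^4)^{1/2}\}=o(1)$, uniformly over $\mathcal Q$. Since $0\le1-\bar Z^2\le1$, Step 1 gives the lower bound on the mean squared error.

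For the design in Step 3, $EH(w,X)=0$ for every $w$, so the signs are i.i.d. and fair. By Hoeffding's inequality, the event $|\bar Z|>n^{-1/4}$ has probability at most $2e^{-\sqrt n/2}$. Since $|\hat\tau-\tau|\le2\max_i|R_i|$, this event contributes $o(1)$ to $nE(\hat\tau-\tau)^2$. On its complement, (D.2) and Step 3 give the matching upper bound. $\square$

### D.2 Proof of Theorem 5.2

Partition $[0,1]^p$ into $K=J^p$ equal cubes. In this proof, constants may depend on $p$ and $s$.

*Step 1: A prior.* Fix a Lipschitz function $\psi$ on $\mathbb R^p$ that vanishes outside the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2=c_1>0$. Let $\psi_j$ be its copy on cube $j$, rescaled in the argument only. Take independent fair signs $\eta_j$ and set

$$
\mu_0=\mu_1=\frac12+h\sum_j\eta_j\psi_j,\qquad h=c_2J^{-s}.
$$

For small $c_2\le1/4$, these laws belong to $\mathcal Q$, and $m=h\sum_j\eta_j\psi_j$.

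The likelihood factors over cubes, so the signs are independent given the pilot. Let $v_j\le1$ be their posterior variances. If $J^{2s+p}\ge n_0$, the Kullback–Leibler divergence between the pilot laws given $\eta_j=1$ and given $\eta_j=-1$ is at most $Cn_0h^2/K\le Cc_2^2$.

For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$. The Bayes error for $\eta_j$ is then at least $1/4$. Since $4x(1-x)\ge2\min(x,1-x)$ on $[0,1]$, we obtain $Ev_j\ge1/2$.

*Step 2: Lower bound.* Apply Theorem 4.1(i) to $\phi=(\sqrt{v_j}\psi_j)_{j\le K}$, for which $|\phi|\le1$ and $E\phi\phi^\top\preceq I/K$. With Lemma A.3,

$$
\mathcal E(n_0,n,B)\ge h^2\Big\{\frac{c_1}2-C\sqrt{(B+1)/K}\Big\}.
$$

Choose the smallest $J$ with $K\ge C'(n_0^{p/(2s+p)}+B)$. For a large constant $C'$, the term in braces is at least $c_1/4$. Since $h^2=c_2^2K^{-2s/p}$, the lower bound follows.

*Step 3: Upper bound.* Use permuted blocks of size two within the cubes. Given the cube labels and assignments, the within-cube residuals of $m(X_i)$ are independent and centered. The cube means cancel within each completed block, and each incomplete block has an independent fair sign. Therefore

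$$
\sigma_n^2(m)\le E\operatorname{Var}\{m(X)\mid\text{cube}\}+K/n\le CJ^{-2s}+K/n .
$$

With $J=\lfloor(B/2)^{1/p}\rfloor$, the design has $3^K\le2^B$ states. Hence $\limsup_n\mathcal E\le CB^{-2s/p}$.

Alternatively, estimate the average of $(\mu_0+\mu_1)/2$ on each cube by $Kn_0^{-1}\sum_jY_j\mathbf 1\{X_j\in\text{cube}\}$, and center the resulting function under $P$. Its risk for $m$ is at most $CJ^{-2s}+K/n_0$. Optimizing over $J$ gives $\mathcal L(n_0)\le Cn_0^{-2s/(2s+p)}$.

Since $B\ge2\log_2n_0$, Theorem 4.2(ii) yields $\limsup_n\mathcal E\le Cn_0^{-2s/(2s+p)}$. The better of the two designs attains the stated rate. $\square$
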